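# How Much Tuning Does a Component-Wise Method Need? Tight Bounds for Condition-Based Maintenance of Monotone Multi-Component Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Component-wise methods make condition-based maintenance tractable for large systems with a shared setup cost. Each component uses its own data to fix the states in which it is replaced at a setup, and only a common parameter is tuned on the whole system. The CW-MDP and ACW-MDP methods of Bansal, Chen and Zhou are of this kind. We determine the best worst-case performance of such methods up to absolute constants. For $M$ components with stochastically monotone degradation, and a parameter chosen from a fixed grid of $k$ values, the best possible ratio to the optimal discounted cost (installation included) is $\Theta(M^{1/\max\{4,k+2\}})$. Thus the limit without tuning is $M^{1/4}$, and a grid of order $\log M$ is necessary and sufficient for a bounded ratio. The lower bound uses discount factors near one and allows any rule for timing the setups. The matching method has a simple randomized timing rule and runs in time linear in $M$. We also show that unlimited tuning cannot bring the worst-case ratio below $e/(e-1)$, and that CW-MDP has an unbounded ratio even with two components.

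**Keywords:** Condition-Based Maintenance, Multi-Component System, Markov Decision Process, Worst-Case Analysis

## 1 Introduction

Sending a crew to a wind farm or stopping a production line incurs a setup cost that does not depend on how many components are then replaced. This economic dependence couples components that degrade independently. The resulting condition-based maintenance (CBM) problem is a Markov decision process (MDP) whose size is exponential in the number of components, and exact solutions are limited to small systems (Andersen et al., 2022).

Many heuristics have been developed for larger systems. Wijnmalen and Hontelez (1997) iterate between single-component problems. Zhu and Xiang (2019) solve a two-stage model on a rolling horizon. Koutas and Straub (2026) derive one-step policies whose parameters are set from single-component data, so that no tuning is needed. These methods are assessed numerically.

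Bansal et al. (2025) decompose the problem completely. In their Component-Wise MDP (CW-MDP), each component solves a small MDP in which it pays a share of the setup cost. Their adjusted version (ACW-MDP) adds one parameter $\lambda$, common to all components and chosen by grid search. They prove additive bounds on the resulting Q-functions. These bounds do not control the ratio of the policy's cost to the optimum. They also leave open whether a different single-component computation, or a larger grid, could do much better.

Worst-case ratios are known for related problems. Levi et al. (2014) give constant-factor maintenance schedules for deterministic cycle limits, using the data of all components together. For joint replenishment, Luo and Wang (2025) study cost-sharing rules that lack some cost parameters, and Ezra et al. (2024) study online algorithms that do not know future delay costs. Measuring the loss from local information goes back to Papadimitriou and Yannakakis (1993), and counting bits of advice to Fraigniaud et al. (2006). We know of no earlier bound for CBM that relates performance to the amount of system-level tuning.

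In this work, we find that relation for stochastically monotone degradation. With a fixed grid of $k$ values, the best worst-case ratio has the following order.

| Grid size $k$ | 1 | 2 | 3 | any $k\ge2$ | $\log_2 M$ or more |
|---|---|---|---|---|---|
| Best ratio | $M^{1/4}$ | $M^{1/4}$ | $M^{1/5}$ | $M^{1/(k+2)}$ | constant |

A component needs to know how often setups will occur, and the tuned parameter is its only source of this information. A grid therefore acts as a coloring of the possible time scales. We identify the pairs of scales that a component cannot afford to confuse, and the answer follows from a chromatic number.

Several ingredients are borrowed. The coloring argument is a discrete form of one for distance graphs by Eggleton et al. (1985). The replacement structure is that of can-order policies (Balintfy, 1964). Our timing rule balances waiting cost against a fixed cost as in Dooly et al. (2001), using memoryless randomization as in Meyerson (2001). The ageing property of monotone chains that we use is classical (see Brown and Chaganty, 1983), as is obtaining $e/(e-1)$ by equalizing the costs of all thresholds (see Karlin et al., 2003). We prove everything we need.

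Section 2 defines the model and the class of methods. Section 3 presents a method for each grid size. Section 4 proves the lower bound and shows that this method attains it. Section 5 gives examples concerning unlimited tuning and CW-MDP, and Section 6 concludes.

## 2 Problem Formulation

We use the model of Bansal et al. (2025). Component $i\in\{1,\dots,M\}$ has states $1,\dots,L_i$, where $1$ is new and $L_i$ is failed. At time $t\ge1$ we observe its state $S_i(t)$ and either retain or replace it. A failed component must be replaced. The state after the decision is $X_i(t)$, which equals $1$ after a replacement. Then $S_i(t+1)$ is drawn from $T_i(\cdot\mid X_i(t))$, independently across components, where $T_i(y\mid x)=0$ for $y<x$.

The system is **monotone** if $\sum_{y\ge z}T_i(y\mid x)$ is nondecreasing in $x$ for all $i$ and $z$, with $L_i$ treated as absorbing. The wind turbine model of Bansal et al. (2025) is an example.

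Replacements require a setup, which costs $C_s>0$. We choose units so that $C_s=1$. A preventive replacement costs $C_m^{(i)}=c_i\ge0$, and a corrective one costs $C_b^{(i)}\ge C_m^{(i)}$. We allow a policy to pay for a setup and replace nothing, which does not change the optimum. Installation at time $0$ counts as a setup at which every component is preventively replaced. Omitting this common cost would only strengthen our lower bounds.

For a discount factor $\gamma\in(0,1)$, write $\langle Z\rangle=(1-\gamma)E\sum_{t\ge0}\gamma^tZ_t$. Let $\rho=\langle \mathbf 1[\text{setup}]\rangle$ and $r_i=\langle\mathbf 1[i\text{ is replaced}]\rangle$. Define

$$\eta_i(x)=\gamma\,(C_b^{(i)}-C_m^{(i)})\,T_i(L_i\mid x)\quad(x<L_i),\qquad \eta_i(L_i)=\infty .$$

Charging the extra cost of a failure one period early, in expectation, expresses the normalized discounted cost of a policy $\pi$ as

$$J(\pi)=\rho+\sum_i c_ir_i+\sum_i\langle\eta_i(X_i)\rangle. \tag{1}$$

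Its minimum is $J^*$, and $J^*\ge1-\gamma$. We often use two consequences of $\gamma^t\ge1-t(1-\gamma)$. For $Z\ge0$,

$$\sum_{t<n}\gamma^t\ge \frac n2\ \text{ if } n(1-\gamma)\le1,\qquad \langle Z_{\cdot+u}\rangle\le2\langle Z\rangle\ \text{ if } 0\le u(1-\gamma)\le\tfrac12. \tag{2}$$

A **set policy** has a fixed set of states $R_i\ni L_i$ for each component. At every setup after time $0$, it replaces exactly those components with $S_i(t)\in R_i$. A failure forces a setup. Otherwise the timing of setups is arbitrary: it may be randomized and may depend on the entire history and on all system data.

A **component-wise method with grid size $k$** is any map

$$(i,\ T_i,\ C_m^{(i)},\ C_b^{(i)},\ M,\ \gamma,\ \lambda)\longmapsto R_i,\qquad\lambda\in\{0,\dots,k-1\}.$$

Its cost on a system is the infimum of $J$ over $\lambda$ and over all set policies with the resulting sets. Its ratio is the supremum of this cost divided by $J^*$, over all $\gamma$ and all monotone systems of $M$ components. Let $\mathcal R(M,k)$ be the infimum of this ratio over all methods.

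The action selection rule of Bansal et al. (2025) gives a set policy. Once a setup is chosen, a working component is replaced according to a comparison of its own two values $Q_{(i)}(s_i,a_{1,1})$ and $Q_{(i)}(s_i,a_{0,1})$. With tie-breaking, initialization and stopping rules fixed, CW-MDP is therefore a method with $k=1$, and ACW-MDP with grid $\mathcal L$ is a method with $k=|\mathcal L|$. The grid may depend on $M$, $\gamma$ and common costs, but not on the collection of transition matrices.

## 3 A Component-Wise Method for a Grid of Given Size

Throughout this section the system is monotone.

### 3.1 Component-Wise Control Limits

We drop the index $i$. Let $Y_t$ be the degradation chain without maintenance, and let $E_x$ and $P_x$ refer to the initial state $x$. Define

$$m(x)=E_1\sum_{t\ge0}\gamma^t\mathbf 1[Y_t\le x],\qquad w(x,n)=E_x\exp\Big(-\sum_{t<n}\eta(Y_t)\Big).$$

A **scale** is a number $D=2^a\le1/(1-\gamma)$ with $a\in\mathbb Z$. The risk rate at scale $D$ is

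$$v(x,D)=-\frac1D\ln w(x,D)\quad(D\ge1),\qquad v(x,D)=\eta(x)\quad(D\le1).$$

The two formulas agree at $D=1$, and the value $\infty$ is allowed.

**Result 1.** *The function $w(x,n)$ is nonincreasing in $x$. The function $v(x,D)$ is nondecreasing in both arguments, and $v(x,D)\ge\eta(x)$.*

*Proof:* Monotonicity makes $\eta$ nondecreasing and lets us couple chains from different initial states so that they stay ordered. This gives the claims about $x$. Since $Y_n\ge x$, the Markov property gives $w(x,2n)\le w(x,n)^2$, which proves the rest. □

**Result 2.** *Every policy satisfies $\langle\mathbf 1[X\le x]\rangle\le r\,m(x)$. If, after time $0$, the component is replaced only in states above $\theta$, then $r\le1/m(\theta)$.*

*Proof:* A unit installed at time $t_0$ contributes at most $\gamma^{t_0}m(x)$, in conditional expectation, to $\sum_t\gamma^t\mathbf 1[X(t)\le x]$. Summing over units gives the first claim. Under the second hypothesis equality holds at $x=\theta$, and the left side is at most $1$. □

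These results suggest the single-component costs

$$\phi(D)=\min_{1\le x<L}\Big\{\frac c{m(x)}+v(x,D)\Big\},\qquad \psi(D)=\phi(D)+\frac1{MD}.$$

Put $q=\max\{4,k+2\}$, and let $K=2^\kappa$ be the smallest power of two with $K\ge8$ and $K^q\ge M$. Give the scale $2^a$ the **color** $\lfloor a/\kappa\rfloor \bmod k$. Any two scales of the same color satisfy

$$D/D'>K\quad\Longrightarrow\quad D/D'\ge M/K^3. \tag{3}$$

For $k=1$ this holds because $K\ge M/K^3$. For $k\ge2$ it holds because a ratio above $K$ within one color must exceed $K^{k-1}\ge M/K^3$.

> **Algorithm 1: Component-wise control limit for grid value $\lambda$**
> 1. Find a scale $D'$ of color $\lambda$ that minimizes $\psi$.
> 2. Let $\theta$ be the smallest state with $c/m(\theta)\le K\psi(D')$.
> 3. Return $R=\{\theta+1,\dots,L\}$.

Since $\phi$ is finite and constant on scales at most $1$, step 1 needs only the largest such scale of color $\lambda$ and the finitely many scales above $1$. The state attaining $\phi(D')$ satisfies the inequality in step 2, so $\theta$ exists and $\theta<L$. We obtain $m$ from a linear system and $w(\cdot,2^a)$ by repeated matrix squaring. The number of real arithmetic operations per component is thus polynomial in $L$, $k$ and $\log\frac1{1-\gamma}$.

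### 3.2 System-Level Action Selection

The timing rule has no parameter to tune.

> **Algorithm 2: Action selection at time $t\ge1$**
> 1. Each component independently raises a flag with probability $1-\exp(-\eta_i(S_i(t)))$.
> 2. If any flag is raised, perform a setup and replace every component with $S_i(t)>\theta_i$.

A failed component always raises a flag, so this is a set policy. We call it $\pi_\theta$.

**Result 3.** *For any limits $1\le\theta_i<L_i$ and any scale $d$,*

$$J(\pi_\theta)\le\sum_i\frac{c_i}{m_i(\theta_i)}+23B,\qquad B=(1-\gamma)+\frac1d+\sum_iv_i(\theta_i,d).$$

*Proof:* Result 2 bounds the middle term of (1). For the last term, let $H=\sum_i\eta_i(S_i(t))$. No setup occurs with conditional probability $e^{-H}$, and the charge is then $H$. Since $He^{-H}\le1-e^{-H}$, periods without a setup contribute at most $\rho$. In a period with a setup, the charge is at most $\sum_i\eta_i(\theta_i)\le B$. It remains to show that $\rho\le11B$.

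This is trivial if $B\ge1$. Otherwise let $n$ be the largest power of two with $n\le1/B$, so that $1\le n\le d$. After a setup, every state is at most its limit. By Result 1, the time $\tau$ to the next setup satisfies

$$P(\tau\ge n\mid\text{past})\ge\prod_iw_i(\theta_i,n)\ge e^{-nB}\ge e^{-1}.$$

By (2), the conditional expectation of $\sum_{t<\tau}\gamma^t$ is at least $n/(2e)$. The intervals between setups partition time, so $\rho\le2e/n\le4eB\le11B$. □

## 4 Worst-Case Properties of Component-Wise Methods

### 4.1 A Lower Bound for Every Method

**Proposition 1.** *Let $M\ge2$, $k\ge1$ and $1-M^{-2}\le\gamma<1$. For every component-wise method with grid size $k$, there is a monotone system of $M$ components on which the method costs at least*

$$\frac{M^{1/\max\{4,k+2\}}}{2304}\,J^*.$$

*Its components have at most $M$ states each and share the same $C_m$ and $C_b$.*

*Proof:* A method with one grid value is also a method with two, so assume $k\ge2$. The claim is trivial if $M^{1/(k+2)}<6$. Otherwise, within this proof, let $K=2^\kappa\ge2$ be the largest power of two not exceeding $M^{1/(k+2)}/3$. Since $5k^3\le3^{k+2}$,

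$$5k^3K^{k+2}\le M,\qquad K>M^{1/(k+2)}/6. \tag{4}$$

Set $A=kK$, $C_m=A^{-2}$ and $C_b=1$. We use the scales $2^a$ with $0\le a\le(k+1)\kappa$. Call two of them $d>d'$ **adjacent** if $K\le d/d'\le2K^{k-1}$.

*Step 1: a component that must distinguish two scales.* For adjacent $d>d'$, put $p=1/(Ad)$ and define a component type $G(d,d')$ as follows.

- States $1,\dots,d$ are *young*. From a young state $x$, the component jumps to $z=d+1$ with probability $p$ and otherwise moves to $x+1$.
- State $z$ is a *plateau*. The component moves to $z+1$ with probability $p$ and otherwise stays.
- States $z+1,\dots,z+d'$ are *warnings*. From these the component advances by one each period, and it fails at $z+d'+1$.

The transition is a mixture of two nondecreasing maps, so it is monotone. By (4) there are at most $M$ states.

Reserve index $1$. For each $\lambda$, reserve a separate block of $4A^2K^k$ indices, which (4) permits. Given $\lambda$ and an adjacent pair $d>d'$, apply the method with value $\lambda$ to type $G(d,d')$ at every index of block $\lambda$. Call an index *eager* if $z\in R_i$, and *patient* otherwise.

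- If at least half the indices are eager, declare $d'$ **bad for $\lambda$**. Its *witness* is a group of $A^2Kd/d'\le2A^2K^k$ components of type $G(d,d')$ at eager indices.
- Otherwise, declare $d$ **bad for $\lambda$**. Its witness is a group of $AK$ components of type $G(d,d')$ at patient indices.

*Step 2: some scale is bad for every $\lambda$.* Suppose not. Color each exponent $a$ with a value $\lambda$ for which $2^a$ is not bad. By Step 1, adjacent scales receive different colors.

Fix $0\le a<\kappa$. The exponents $a,a+\kappa,\dots,a+(k-1)\kappa$ are pairwise adjacent, so they use all $k$ colors. Both $a+k\kappa$ and $a+k\kappa+1$ are adjacent to each of $a+\kappa,\dots,a+(k-1)\kappa$. Hence both have the color of $a$. Varying $a$ shows that $k\kappa,k\kappa+1,\dots,(k+1)\kappa$ all have one color. The first and last of these are adjacent, a contradiction.

Let $D$ be bad for every $\lambda$. Our system contains one witness for each $\lambda$. At index $1$ it has a *clock*, which advances deterministically and fails $D$ periods after installation. All remaining components stay in state $1$ forever. Because of the clock, consecutive setups are at most $D$ periods apart under any policy.

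*Step 3: $J^*\le12/D$.* Consider the following policy. At each positive multiple of $D$, replace the clock, all components of patient witnesses, and those components of eager witnesses that are in a warning state. At other times replace only failed components.

Patient witnesses have $d=D$ and contain at most $kAK=A^2$ components in total. Within a cycle of length $D$, such a component can occupy $z$ before the end of the cycle only after a jump. Its expected number of exits from $z$ in the cycle, and hence of failures, is at most $(pD)^2=A^{-2}$.

Each cycle therefore costs $2$ for the scheduled setup and the clock, at most $1$ for preventive replacement of patient components, and at most $2$ in expectation for their failures and the resulting setups. By (2), these costs contribute at most $10/D$ to $J$.

An eager witness has $d'=D$, so its components are always replaced before they fail. Each replacement follows an exit from $z$, which has probability at most $p$ per period. The witness contributes at most

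$$\frac{A^2Kd}{D}\cdot\frac1{Ad}\cdot\frac1{A^2}=\frac1{kD}.$$

There are at most $k$ such witnesses. Finally, installation contributes $(1-\gamma)(1+MA^{-2})\le1/M\le1/D$. The total is at most $12/D$.

*Step 4: every $\lambda$ and every timing rule cost at least $K/(32D)$.*

Suppose first that the witness for $\lambda$ is eager, of type $G(d,D)$. A unit that is not replaced earlier reaches $z$ by age $d$. Within $D$ further periods it is replaced at a setup or leaves $z$. Within another $D$ periods it is replaced or fails. Every life therefore lasts at most $d+2D\le2d$ periods, so $r_i\ge1/(2d)$. The replacement cost of the witness is at least

$$\frac{A^2Kd}{D}\cdot\frac1{A^2}\cdot\frac1{2d}=\frac K{2D}.$$

Now suppose that the witness is patient, with $n=AK$ components of type $G(D,d')$. None of them is ever replaced in state $z$. For one such component, let $\alpha,\zeta,\omega$ be the averages $\langle\cdot\rangle$ of the indicators that $X_i$ is young, on the plateau, or in a warning state. Whatever else $R_i$ contains,

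$$\alpha+\zeta+\omega=1,\qquad \zeta\ge\gamma\big(p\alpha+(1-p)\zeta\big),\qquad \omega\le d'p\,\zeta\le\zeta.$$

By (4), $1-\gamma\le\gamma p$. The second relation then gives $\alpha\le2\zeta$, and so $\zeta\ge1/4$.

Put $h=D/K$. This is an integer with $h\ge d'$ and $nph=1$. Let $N_t$ count the witness components with $X_i(t)=z$. The conditional probability that one of them leaves $z$ in the next $h$ transitions is

$$1-(1-p)^{hN_t}\ge1-e^{-N_t/n}\ge\frac{N_t}{2n}.$$

Such an exit forces a setup in $(t,t+2h]$. Averaging over $t$ and applying (2) gives $4h\rho\ge\langle N\rangle/(2n)\ge1/8$. Hence $\rho\ge K/(32D)$.

Steps 3 and 4 give a ratio of at least $K/384$, and (4) completes the proof. □

### 4.2 A Matching Upper Bound

We first show that the single-component costs $\phi_i$ bound the system optimum from below.

**Result 4.** *In a monotone system, every scale $D\le1/(16J^*)$ satisfies $\sum_i\phi_i(D)\le16J^*$.*

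*Proof:* Run an optimal policy and put $g_t=\mathbf 1[\text{setup at }t]+\sum_i\eta_i(X_i(t))$. Then $J^*=\langle g\rangle+\sum_ic_ir_i$. Let $x_i$ be the smallest state with $\langle\mathbf 1[X_i\le x_i]\rangle\ge\frac12$. We have $\langle\mathbf 1[X_i\ge x_i]\rangle\ge\frac12$, and Result 2 gives $c_i/m_i(x_i)\le2c_ir_i$. It suffices to prove

$$\sum_iv_i(x_i,D)\le16\langle g\rangle. \tag{5}$$

For $D\le1$ this follows from $\eta_i(x_i)\le2\langle\eta_i(X_i)\rangle$.

For $D\ge2$, put $Z_t=D\sum_iv_i(X_i(t),D)$. Start independent unmaintained chains $Y_i$ from the states $X_i(t)$, coupled to agree with the real system until its next setup. Let $W=\sum_i\sum_{u<D}\eta_i(Y_{i,u})$. By independence, $E[e^{-W}\mid\text{past}]=e^{-Z_t}$. Moreover,

$$1-e^{-W}\le\sum_{u<D}g_{t+u}.$$

Indeed, the right side is at least $1$ if there is a setup in $(t,t+D)$, and at least $W$ otherwise.

Now use $\min\{1,z\}\le2(1-e^{-z})$ and (2), which applies because $1-\gamma\le J^*$. This gives

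$$\langle\min\{1,Z\}\rangle\le4D\langle g\rangle\le\tfrac14.$$

Consequently $\langle\mathbf 1[X_i\ge x_i,\ Z\le1]\rangle\ge\frac14$ for each $i$. By Result 1,

$$\frac D4\sum_iv_i(x_i,D)\le\langle Z\,\mathbf 1[Z\le1]\rangle\le4D\langle g\rangle,$$

which is (5). □

The next result is the counterpart of Step 1 above. It shows that one control limit serves all relevant scales of a given color.

**Result 5.** *Let $\theta$ be the limit from Algorithm 1 for a monotone component and a value $\lambda$. Every scale $D$ of color $\lambda$ with $D\phi(D)\le\frac14$ satisfies*

$$\frac c{m(\theta)}\le K\psi(D),\qquad v(\theta,D/K)\le33K\psi(D).$$

*Proof:* Let $D'$ be the scale chosen by the algorithm. Then $\psi(D')\le\psi(D)$, which gives the first inequality. Let $x$ attain $\phi(D)$ and let $y$ attain $\phi(D')$. We have $\theta\le y$ and

$$\eta(y)\le v(y,D')\le\psi(D).$$

If $\theta\le x$, then $v(\theta,D/K)\le v(x,D)\le\psi(D)$. If $D/K\le\max\{D',1\}$, then $v(\theta,D/K)\le v(y,D')\le\psi(D)$.

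We may therefore assume that $\theta>x$, that $D/D'>K$, and that $n=D/K\ge2$. The minimality of $\theta$ and (3) give

$$\phi(D)\ge\frac c{m(x)}>K\psi(D')\ge\frac K{MD'}\ge\frac1{K^2D}. \tag{6}$$

Minimality also gives $c/m(\theta-1)>K\psi(D')\ge Kc/m(y)$, so

$$m(y)>K\,m(\theta-1). \tag{7}$$

*Case 1: $P_1(Y_{D/2}\ge\theta)\ge\frac12$.* The Markov property and Result 1 give

$$w(1,D)\le E_1\,w(Y_{D/2},D/2)\le1-\tfrac12\big(1-w(\theta,D/2)\big).$$

Also $1-w(1,D)\le Dv(1,D)\le D\phi(D)$. Hence $1-w(\theta,D/2)\le2D\phi(D)\le\frac12$. Since $-\ln(1-u)\le2u$ on $[0,\frac12]$, we obtain

$$v(\theta,D/K)\le v(\theta,D/2)\le8\phi(D).$$

*Case 2: $P_1(Y_{D/2}\ge\theta)<\frac12$.* Paths are nondecreasing, so $P_1(Y_t<\theta)>\frac12$ for $t<D/2$. By (2), $m(\theta-1)\ge D/8$. Then (7) gives

$$m(y)-m(\theta-1)\ge KD/16.$$

The left side is at most the expected number of periods that the chain spends in $[\theta,y]$.

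Let $u=P_\theta(Y_n>y)$. By monotonicity, from every state of $[\theta,y]$ the chain passes $y$ within $n$ steps with probability at least $u$. The expected time in this interval is thus at most $n/u$. Therefore

$$u\le\frac{16n}{KD}=\frac{16}{K^2}\le\frac14.$$

Finally, $w(\theta,n)\ge(1-u)e^{-n\eta(y)}$. Together with (6), this yields

$$v(\theta,n)\le\eta(y)+\frac{2u}n\le\psi(D)+\frac{32}{KD}\le33K\psi(D).\qquad\square$$

**Proposition 2.** *For every monotone system, every $\gamma\in(0,1)$ and every $k\ge1$, one of the $k$ policies given by Algorithms 1 and 2 costs $O(M^{1/\max\{4,k+2\}})\,J^*$. Consequently,*

$$\mathcal R(M,k)=\Theta\big(M^{1/\max\{4,k+2\}}\big),$$

*with absolute constants in both directions.*

*Proof:* Let $D$ be the largest scale with $D\sum_i\phi_i(D)\le\frac14$. By Result 4, the largest power of two not exceeding $1/(64J^*)$ is such a scale. Hence $D$ exists and $1/D\le128J^*$.

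Take $\lambda$ to be the color of $D$. Result 5 applies to every component, and $\sum_i\psi_i(D)\le5/(4D)$. Result 3 with $d=D/K$ gives

$$J(\pi_\theta)\le\frac{5K}{4D}+23\Big(\frac1D+\frac KD+\frac{165K}{4D}\Big)\le\frac{1000K}D.$$

Since $K\le8M^{1/q}$, the upper bound follows. The lower bound is Proposition 1. □

The proof also selects $\lambda$ without simulation: it suffices to add up the numbers $\phi_i(D)$ at each scale. A ratio bounded independently of $M$ is achievable exactly when $k=\Omega(\log M)$. Equivalently, the components need $\log_2\log M-O(1)$ common bits of information about the system when they fix their replacement sets.

## 5 Analytical Examples

### 5.1 Homogeneous Systems with Unlimited Tuning

Proposition 2 leaves open whether a very large grid could bring the ratio close to one. The next example rules this out, even if the sets $R_i$ are chosen with full knowledge of the system. It covers ACW-MDP with any real $\lambda$ and any non-uniform division of the setup cost. It also covers the $(n,N)$ and $(n,m,N)$ benchmark policies of Bansal et al. (2025).

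**Proposition 3.** *For every $\varepsilon>0$ there are a discount factor and a monotone system of identical components on which every set policy costs at least $\big(\frac e{e-1}-\varepsilon\big)J^*$.*

*Proof:* Fix an integer $n\ge2$. Put $x_{n^2+1}=0$ and

$$x_j=\Big\lfloor\frac{n^4j}{j-n}\Big\rfloor\quad(n<j\le n^2),\qquad x_j=x_{j+1}+1\quad(0\le j\le n).$$

These numbers strictly decrease in $j$. The states are $1,\dots,x_0$. State $x$ has *level* $\ell(x)=j$ if $x_{j+1}<x\le x_j$, so level $0$ is failure. For $1\le j\le n^2$,

$$x_j\ge n^4,\qquad\frac1j+\frac{n^3}{x_j}\ge\frac1n. \tag{8}$$

In each period a working component makes one of three moves.

- With probability $1-2\delta$ it *steps* from $x$ to $x+1$.
- With probability $\delta$ it *stalls* at $x$.
- With probability $\delta$ it *skips* to the first state of level $\ell(x)-1$.

All three maps are nondecreasing, so the system is monotone. No move lowers the level by more than one. Set $C_m=n^3/M$ and $C_b=2C_m$. We take limits in the order $M\to\infty$, $\delta\to0$, $\gamma\to1$, $n\to\infty$.

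*The optimal cost.* Replace everything every $P=\lfloor en^4\rfloor$ periods. At a setup at phase $t$ of this cycle, replace all components in states above $t+1$. Schedule the next setup $\ell(t+1)$ periods later, or at the end of the cycle if that comes first. No failure can occur strictly between these setups.

Since $\ell$ is nonincreasing, a cycle contains at most $1+\sum_{x\le P}1/\ell(x)$ setups. For $x\le P$ the level $j=\ell(x)$ exceeds $n$. If $j<n^2$, then $x>x_{j+1}$ implies $1/(j+1)<(1-n^4/x)/n$. In all cases,

$$\frac1{\ell(x)}\le\frac1n\Big(1-\frac{n^4}x\Big)^++\frac1{n^2}.$$

As $\int_1^e(1-1/u)\,du=e-2$, the setups cost at most $(e-2+o(1))n^3$ per cycle. The full replacement costs $n^3$. All other costs involve a component that has skipped, and their expectation is $O_n(\delta)$ per cycle, uniformly in $M$. In the stated limit, therefore,

$$\limsup\, nJ^*\le\frac{e-1}e. \tag{9}$$

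*The cost of a set policy.* Fix a horizon $H$, and draw in advance each component's word of $H$ moves. Group the components into classes by their sets $R_i$. Call a class *large* if it has at least $\sqrt M$ members. Call a component *regular* if it lies in a large class and its word consists only of steps.

The number of classes does not grow with $M$. Hence, with probability tending to one uniformly over the choice of sets, every large class contains every word, and the fraction of regular components is $\beta=(1-2\delta)^H+o(1)$. We work on this event.

Let $j_t$ be the lowest level at which a regular component has been retained at a setup up to time $t$, with $j_t=n^2$ if there is none. We claim that every interval $(t,t+j_t]\subseteq(0,H]$ contains a setup. If $j_t=n^2$, a component that always skips forces this.

Otherwise a regular component was retained at some time $t_0\le t$ in a state $x$ of level $j_t$. Its class contains a component that steps until $t_0$, stalls until $t$, and skips thereafter. Since $x$ is not in the replacement set of this class, that component is still in state $x$ at time $t$. It fails at $t+j_t$ unless a setup comes first. This proves the claim.

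The sequence $j_t$ is nonincreasing, so it divides the horizon into at most $n^2$ intervals on which it is constant. On an interval with $j_t=j$, every regular component is replaced at least once in any $x_j+j$ consecutive periods. Otherwise it would be retained above $x_j$ at a setup. Since $x_j+j\le(1+n^{-2})x_j$, (8) shows that the undiscounted cost $F_H$ up to time $H$ satisfies

$$F_H\ge\frac{\beta H}{n(1+n^{-2})}-O_n(1).$$

Now $J=(1-\gamma)^2\sum_{H\ge0}\gamma^HE[F_H]$. Apply Fatou's lemma as $M\to\infty$ and then as $\delta\to0$. In these limits, the infimum of $J$ over set policies is at least

$$\frac{\gamma}{n(1+n^{-2})}-O_n(1-\gamma).$$

Letting $\gamma\to1$ and $n\to\infty$, and comparing with (9), proves the proposition. □

### 5.2 CW-MDP on a Small System

By Proposition 2, an untuned method can have a bounded ratio for each fixed $M$. CW-MDP with its own timing rule does not.

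**Proposition 4.** *For every $M\ge2$, the policy $\pi_{cw}$ of Bansal et al. (2025) has an unbounded ratio $J(\pi_{cw})/J^*$ over monotone systems with at most three states per component.*

*Proof:* Let one component move from state $1$ to state $2$, and from state $2$ to the failure state $3$, each with probability $h$ per period. Otherwise it stays where it is. The other components never leave state $1$. Set $C_m=1$ and $C_b=1+1/(4h)$.

CW-MDP computes each component's optimal discounted cost $U$ when every replacement carries the surcharge $1/M$. Put $Z(x)=\gamma\sum_yT(y\mid x)U(y)\ge0$. In the absence of a failure, the selection rule of $\pi_{cw}$ calls a setup exactly when

$$\sum_i\big(Z_i(s_i)-Z_i(1)-C_m\big)^+\ge1.$$

A component in state $1$ contributes zero to this sum. For the degrading component,

$$U(2)\le C_m+1/M+Z(1),\qquad U(3)=C_b+1/M+Z(1).$$

Hence $Z(2)-Z(1)-C_m\le1/M+h(C_b-C_m)\le3/4$.

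The policy therefore never replaces preventively. The degrading component spends half its time in state $2$ in the long run, so $\lim_{\gamma\to1}J(\pi_{cw})\ge1/8$. Replacing it on entry to state $2$ has limiting cost $2h$. The limiting ratio is at least $1/(16h)$, which is unbounded as $h\to0$. □

The cause is repeated postponement. The single-component value assumes that a replacement will be available next period for a $1/M$ share of the setup cost, so waiting one more period always looks cheap.

## 6 Conclusion

For monotone systems, the best worst-case ratio of a component-wise method with a fixed grid of $k$ values is $\Theta(M^{1/\max\{4,k+2\}})$. No change to the single-component computation or to the timing of setups can improve this order. Control limits with independent flags attain it. Even unlimited tuning leaves a factor of at least $e/(e-1)$ as long as the replacement sets stay fixed over time.

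These are statements about worst-case growth. Our constants are large, and the hard instances for Propositions 1 and 3 use many states and discount factors near one. The results therefore do not conflict with the good numerical performance reported by Bansal et al. (2025).

Three questions are not settled here: the exact constant under unlimited tuning, the corresponding trade-off without monotonicity, and what the original deterministic timing rule can achieve with better Q-functions. Proposition 1 also does not cover methods in which components exchange data before fixing their sets.
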